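# Optimal Group Frames: Coherence and Minimum Distance over All Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group frame is the orbit of a vector under a finite group of unitary matrices. Constructions usually begin by fixing a family of groups, which leaves open what another family could achieve. We optimize over all finite groups. For $n=q^m$ vectors in $\mathbb C^m$, we show that the best minimum distance is, up to absolute constant factors, $1/q$ for $q\le m$, $1/\sqrt{mq}$ for $m\le q\le m^2$, and $\sqrt m/q$ for $q\ge m^2$. The bounds also cover real orthogonal groups and orbits with stabilizers, so they settle Slepian's minimum distance problem up to a constant factor for every size and every even dimension. Cyclic groups of prime order turn out to be order-optimal exactly when $q=O(m)$. When $q\to\infty$ and $q=o(m)$, nonabelian groups do not even improve the leading constant. If also $q\ge\sqrt m\log^3m$, the optimal coherence $\mu$ satisfies $1-\mu\sim2\pi^2\gamma_m/(mq^2)$, where $\gamma_m$ is Hermite's constant. Finally, at any fixed coherence, the group of a frame has a nilpotent subgroup of subexponential index.

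## I. Introduction: Orbits, Coherence and Distance

**Definition 1.** Let $G$ be a finite group of orthogonal matrices and $v$ a unit vector. The orbit $Gv$ is a *group code*, and its *minimum distance* is the least distance between two of its points. If $G\le U(m)$ and the vectors $gv$ are all distinct, we call the orbit a *group frame*. Its *coherence* is $\max_{g\ne1}|\langle gv,v\rangle|$. We do not require tightness.

Let $\delta(m,n)$ be the supremum of the minimum distance over group codes with at least $n$ points in $\mathbb R^{2m}=\mathbb C^m$. Let $\mu(m,n)$ be the infimum of the coherence over group frames with at least $n$ vectors in $\mathbb C^m$. Then
$$1-\mu(m,n)\le\tfrac12\delta(m,n)^2.\tag{1}$$
We write $q=n^{1/m}$ throughout.

Slepian [2] introduced group codes in 1968 and posed the problem of making their minimum distance large. Later work has largely treated particular groups. Abelian group codes lie on flat tori and are related to lattices [3], [4], [5]. Permutation and reflection groups were studied in [6], [7], [8]. Thill and Hassibi [1] built low-coherence frames from cyclic groups of prime order, and then used generalized dihedral groups to explore what noncommutativity adds. We ask the same question of all finite groups at once.

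The general tool available is Jordan's theorem. A finite subgroup of $GL_k(\mathbb C)$ has an abelian normal subgroup of index at most $J(k)$, which we call a *Jordan subgroup*. Collins [9] showed that one can take $J(k)=(k+1)!$ for $k\ge71$. With the abelian bound, this gives $\delta(m,n)=O(m^2/q)$. For $q\le m^4$, that is no better than the volume bound $O(q^{-1/2})$, which holds for all spherical codes. Green [10] found the sharp bound for a different geometric parameter of orbits, their width. Kempe, Pyber and Shalev [11] bounded the order of a permutation group in terms of its minimum Hamming distance. We know of no earlier determination of the order of $\delta(m,n)$ that is uniform in the dimension.

Table I gives the answer. Section V sharpens its first row to an asymptotic formula, and Section VI treats fixed coherence. Our upper bounds depend on the classification of finite simple groups.

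**Table I. The optimal minimum distance, up to absolute constants**

| Range | $f(m,q)\asymp\delta(m,n)$ | Attained by |
|---|---|---|
| $q\le m$ | $1/q$ | cyclic groups of prime order |
| $m\le q\le m^2$ | $1/\sqrt{mq}$ | $(\mathbb Z/k\mathbb Z)\wr S_m$ |
| $q\ge m^2$ | $\sqrt m/q$ | $(\mathbb Z/k\mathbb Z)\wr S_m$ |

Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences.

A *$\delta$-code*, for $0<\delta\le2$, is a pair $(G,v)$ with $G$ a finite orthogonal group and $\|v\|\le1$, such that distinct points of $Gv$ are at least $\delta$ apart. Its *degree* is the largest dimension of a real irreducible subspace. A matrix is *supported on* $U$ if it fixes $U^\perp$ pointwise. We use repeatedly that $|Gv|\le[G:H]\,|Hv|$ for $H\le G$, and that $\|g-g'\|<\delta$ in operator norm forces $gv=g'v$.

## II. Frames from Abelian Groups

We first record the standard estimates for abelian groups.

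**Lemma 1.**

(a) Let $A\le O(k)$ be abelian, with $j$ distinct conjugate pairs of nonreal characters in $\mathbb C^k$. Then $A$ is a union of at most $C^k(1+1/\epsilon)^j$ sets of diameter less than $\epsilon$. In particular, an abelian $\delta$-code in $\mathbb R^k$ has at most $C^k\delta^{-k/2}$ points.

(b) For $k\ge1$ and $n\ge2$, some cyclic group of prime order at least $n$ has a frame in $\mathbb C^k$ with minimum distance at least $cn^{-1/k}$.

*Proof:* For (a), specify each real character exactly, and one character from each nonreal pair to within $\epsilon/3$.

For (b), take a prime $p\in[C_0n,2C_0n]$ with $C_0$ a large constant. If $k=1$, use the regular $p$-gon. Otherwise put $\omega=e^{2\pi i/p}$, $v=k^{-1/2}(1,\dots,1)^T$ and $U=\operatorname{diag}(\omega^{a_1},\dots,\omega^{a_k})$, with independent uniform exponents. A ball of radius $\rho\sqrt k$ in $\mathbb R^k$ contains at most $(C(1+\rho))^k$ integer points. So for $0<j<p$, the event $\|U^jv-v\|<\delta$ has probability at most $(C(1/p+\delta))^k$. This is at most $1/p$ for $\delta=cn^{-1/k}$, and a union bound finishes the proof. ∎

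*Remark:* One extra coordinate converts distance into coherence. Given a group frame of minimum distance $\delta$, replace $v$ by $(v,1)/\sqrt2$ and let the group fix the new coordinate. An inner product $z$ becomes $(1+z)/2$, and $|1+z|^2\le4-\delta^2$. The new frame therefore has
$$1-\mu\ge\delta^2/8.\tag{2}$$

## III. Frames from Wreath Products

Let $(\mathbb Z/k\mathbb Z)\wr S_m$ act on $\mathbb C^m$ by permuting coordinates and multiplying them by $k$th roots of unity. These groups were used for coding in [8].

**Lemma 2.** If $q\ge m$, one of these groups has a frame with at least $q^m$ vectors and minimum distance at least $c\min\{1/\sqrt{mq},\sqrt m/q\}$.

*Proof:* Take $k=\lceil eq/m\rceil$, so that $k^mm!\ge q^m$. On each circle in $\mathbb C$ with center $0$ and integer radius $r\ge k$, place $k\lfloor r/k\rfloor$ equally spaced points. All these points are at least $1$ apart. Those on the circle of radius $r$ form at least $r/2k$ orbits under the $k$th roots of unity.

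We can therefore choose $z_1,\dots,z_m$ in distinct orbits with $|z_i|\le C(k+\sqrt{mk})$. Every nonidentity group element moves $z=(z_1,\dots,z_m)$ by at least $1$, and $\|z\|\le C\sqrt m\,(q/m+\sqrt q)$. Normalizing $z$ gives the result. ∎

## IV. Bounds for Arbitrary Finite Groups

No group improves on these two constructions by more than a constant factor.

**Theorem 1 (All Sizes).** For all $m\ge1$ and $n\ge2$,
$$c\,f(m,q)\le\delta(m,n)\le C\,f(m,q),\qquad f(m,q)=\max\Big\{\frac1q,\ \min\Big\{\frac1{\sqrt{mq}},\frac{\sqrt m}q\Big\}\Big\}.$$
If $m\ge2$ and $q\le2^m$, then also $cf^2\le1-\mu(m,n)\le Cf^2$.

The upper bound comes from removing the part of the space on which large alternating groups act. Put
$$\Psi=1+\frac{d^{-0.04}}{\delta}+\min\Big\{\frac1{\delta^2d},\frac{\sqrt d}{\delta}\Big\}.$$

**Theorem 2 (Reduction to Bounded Degree).** For each $\eta\in(0,1)$ there is a $K$ with the following property. For every $\delta$-code $(G,v)$ in $\mathbb R^d$, there are an integer $w\ge0$ and a $\delta$-code $(G',v')$, of degree at most $K$ and dimension at most $d-w$, such that
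$$|Gv|\le e^{\eta d}\,(C\Psi/\eta)^{w/2}\,|G'v'|.\tag{3}$$
If $\delta\ge d^{-0.45}$, one can take $w=0$, $v'=v$ and $G'\le G$.

*Proof:* Appendix A develops the group theory, and Appendix B completes the proof. ∎

*Proof of Theorem 1:* Apply Theorem 2 with $d=2m$ and $\eta=1/2$. Decompose the space of $G'$ into irreducible subspaces and intersect the preimages of their Jordan subgroups. This gives an abelian subgroup of index at most $J(K)^d$. By Lemma 1(a), $q\le C(\Psi+1/\delta)$, which implies $\delta\le Cf(m,q)$. Lemmas 1(b) and 2 give the reverse inequality.

For coherence, use (1) in one direction. In the other, apply (2) to the constructions in dimension $m-1$, noting that $n^{1/(m-1)}\le4q$. ∎

For $q\le2^m$, the best unstructured codes have minimum distance of order $q^{-1/2}$. In that range, group structure thus costs a factor of order $\sqrt{\min\{q,m\}}$ in distance.

## V. Sharper Bounds and the Connection with Lattices

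The proof above discards a factor $J(K)^d$, which could hide a constant gain in distance. To remove it, we show that a group far from abelian has far fewer points than Lemma 1(a) allows.

**Lemma 3.** Given $K$ and $\eta>0$, there are $C_1,c_1>0$ with the following property. Let $(G,v)$ be a $\delta$-code of degree at most $K$ whose orbit spans $\mathbb R^{d'}$, and let $d\ge d'$. Then either $G$ has an abelian subgroup of index at most $e^{\eta d}$, or
$$|Gv|\le C_1^d\,(\delta+d^{-1/2})^{c_1d}\,\delta^{-d'/2}.\tag{4}$$

*Proof:* See Appendix C. ∎

Hermite's constant $\gamma_m$ is the largest squared minimum distance of a lattice of covolume $1$ in $\mathbb R^m$. It satisfies $cm\le\gamma_m\le m$.

**Theorem 3 (Leading Constant).** Suppose that $q\to\infty$ and $q/m\to0$.

(a) There are abelian group frames in $\mathbb C^m$ with at least $ne^{-o(m)}$ vectors and minimum distance at least $(1-o(1))\,\delta(m,n)$.

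(b) We have $\delta(m,n)\le(1+o(1))\dfrac{2\pi}q\sqrt{\dfrac{\gamma_m}m}$.

(c) If also $q\ge\sqrt m\log^3m$, then
$$\delta(m,n)\sim\frac{2\pi}q\sqrt{\frac{\gamma_m}m},\qquad1-\mu(m,n)\sim\frac{2\pi^2\gamma_m}{mq^2},$$
and abelian groups attain both asymptotically.

*Proof:* (a) Take a code with at least $n$ points and minimum distance $\delta\sim\delta(m,n)$, and put $d=2m$. By Theorem 1, $\delta\asymp1/q$, so $\delta\to0$ and $\delta\Psi\to0$. Fix $\eta$, apply Theorem 2, and restrict $G'$ to the span of its orbit. If (4) held for $(G',v')$, then (3) would give $q=o(1/\delta)$. So Lemma 3 supplies an abelian group $A$ with
$$n\le e^{2\eta d}(C\Psi/\eta)^{w/2}|Av'|.$$

Decompose the space of $A$ into invariant lines and rotation planes. Making $A$ fix a line and then deleting that line costs a factor of at most $2$. After increasing $w$, we may therefore assume that $A$ is a diagonal subgroup of $U(k)$ and that $w=2(m-k)$.

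Lemma 1(b) gives a cyclic $\delta$-code of norm $\sqrt\eta$ in $\mathbb C^{m-k}$ with at least $(c\sqrt\eta/\delta)^{m-k}$ points. For large $m$, this is at least $(C\Psi/\eta)^{w/2}$. The direct product of the two codes has at least $ne^{-2\eta d}$ points and squared norm at most $1+\eta$. Let the group act trivially on each coordinate where the initial vector vanishes, so that the orbit is a group frame. Now let $\eta\to0$ slowly.

(b) Take the frame from (a), with diagonal group $A$ and minimum distance $\delta'$. Fix $\eta$ and put $r_j^2=|v_j|^2+\eta/m$. The lattice
$$\Lambda=\{(r_j\theta_j)_j:\operatorname{diag}(e^{i\theta_j})\in A\}$$
has covolume at most $(2\pi\sqrt{(1+\eta)/m})^m/|A|$.

A chord is no longer than its arc, so every vector of $\Lambda$ shorter than $\delta'$ has the form $(2\pi r_jz_j)_j$ with $z\in\mathbb Z^m$. For these vectors $\|z\|^2=o(m)$, so there are only $e^{o(m)}$ of them. Choose a prime $p=e^{o(m)}$ that exceeds both their number and $m$.

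None of the nonzero short vectors lies in $p\Lambda$, since dividing it by $p$ would give a short vector of a different form. The kernel of a random homomorphism $\Lambda\to\mathbb Z/p\mathbb Z$ therefore avoids all of them with positive probability. Hence $\delta'\le\sqrt{\gamma_m}\,(p\det\Lambda)^{1/m}$. Letting $\eta\to0$ proves (b).

(c) Appendix D constructs abelian frames with at least $n$ vectors and $1-\mu\ge(1-o(1))2\pi^2\gamma_m/(mq^2)$. Combine this with (b) and (1). ∎

The condition $q/m\to0$ cannot be relaxed to allow $q/m\to\infty$. In that case, Lemma 2 beats every abelian group by an unbounded factor.

## VI. Fixed Coherence and Nilpotent Groups

At a fixed coherence, group frames can have exponentially many vectors, and the best exponent is unknown. We can nevertheless say which groups attain it.

**Theorem 4.** Fix $\mu<1$. If $G\le U(m)$ has a group frame of coherence at most $\mu$, then $G$ has a nilpotent subgroup of index $e^{o(m)}$, uniformly in $G$.

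*Proof:* Put $d=2m$ and $\delta=\sqrt{2-2\mu}$, and fix $\eta$. Theorem 2 gives a subgroup of index at most $e^{\eta d}$ that preserves orthogonal blocks $V_i$ of dimension at most $K$. At most $\sqrt d$ blocks have $\|v_i\|^2>d^{-1/2}$. Pass to the subgroup $N$ that acts on these blocks through Jordan subgroups. Every nonidentity element of $[N,N]$ then acts nontrivially on at least $\delta^2\sqrt d/4$ blocks.

Let $N_i$ be the image of $N$ on $V_i$, and $F(N_i)$ its Fitting subgroup, so that $[N_i:F(N_i)]\le J(K)$. Suppose that $N$ is not nilpotent. Choose a normal subgroup $M\ne1$ that is minimal subject to $[M,N]=M$.

Let $M_0$ be the intersection of $M$ with the hypercenter of $N$. By minimality, $M_0$ contains every normal subgroup of $N$ properly contained in $M$. Thus $M/M_0$ is a noncentral chief factor of $N$. It is also a chief factor of each $N_i$ in which $M$ has nontrivial image.

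The Fitting subgroup centralizes every chief factor. So the proper subgroup $C_N(M/M_0)$ contains the preimage of $F(N_i)$ for each such $i$. Passing to it costs an index of at most $J(K)$, and divides at least $\delta^2\sqrt d/4$ of the numbers $[N_i:F(N_i)]$ by $2$ or more. None of the others increases.

We reach a nilpotent group after $O_{K,\mu}(\sqrt d)$ such steps. Since $\eta$ was arbitrary, the theorem follows. ∎

## VII. Conclusion

We have determined the best minimum distance of a group code up to an absolute constant. Until the number of vectors reaches roughly $m^m$, cyclic groups of prime order, the groups used in [1], are as good as any in this sense. Beyond that point, wreath products gain a factor that grows to $\sqrt m$. In the range of Theorem 3(c), finding the optimal leading constant is equivalent to finding Hermite's constant asymptotically.

For subexponential $n$, our theorems say nothing about how close the coherence can come to the Welch bound. Two other questions remain open: the leading constants in the last two rows of Table I, and whether nilpotent groups achieve a larger exponent than abelian groups at a fixed coherence.

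## Appendix A: Large Alternating Factors of Orthogonal Groups

Besides the bound $J(k)\le(Ck)^k$, we use three published facts.

- **(F1)** A primitive permutation group of degree $s$ that does not contain $A_s$ has order less than $50s^{\sqrt s}$ [12].
- **(F2)** If a nonabelian simple group $T$ is not alternating and has a nontrivial projective complex representation of degree at most $\nu$, then $\log|\operatorname{Aut}T|\le C\log^2\nu$. This follows from the classification and the degree bounds of [13].
- **(F3)** For large $s$, the only nontrivial irreducible projective complex representation of $A_s$ of degree below $s^{3/2}$ is the natural one, on the complexification of $\mathbb R^s_0=\{x\in\mathbb R^s:\sum x_i=0\}$ [14], [15].

Call an irreducible real group *primitive* if it permutes no orthogonal decomposition into two or more nonzero subspaces. The next lemma adapts an argument of Collins [9] and Green [10, Prop. 4.2] to real groups.

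**Lemma 4.** Let $H\le O(\nu)$ be finite and primitive, with $\nu$ large, and let $Z$ be a maximal abelian normal subgroup. Then one of the following holds.

(i) $\log[H:Z]\le\nu^{0.9}$.

(ii) For some $s>\nu^{0.8}$, we have $\log[H:Z]\le\nu^{0.9}+\log s!$ and $\mathbb R^\nu=\mathbb R_0^s\otimes U$. The group acts as a tensor product of orthogonal representations, and its image on the first factor is $A_s$ or $S_s$.

*Proof:* By primitivity, every normal subgroup acts isotypically. Thus $Z$ is cyclic with at most two complex characters, and $H_0=C_H(Z)$ has index at most $2$. Every abelian subgroup of $H_0$ that is normal in $H$ lies in $Z$.

It follows that the Fitting subgroup $F$ of $H_0$ has center $Z$. It also has class at most $2$, since for class $j\ge3$ the $(j-1)$th term of its lower central series would be abelian and noncentral.

Let $E_1,\dots,E_r$ be the components of $H_0$, and put $F^*=FE_1\cdots E_r$. A complex irreducible constituent of $F^*$ is faithful. It is a tensor product of degree $\nu_0\nu_1\cdots\nu_r\le\nu$, where $\nu_0^2=[F:Z]$ and $\nu_i\ge2$ for $i\ge1$. In particular, $r\le\log_2\nu$.

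The generalized Fitting subgroup contains its centralizer, so $H_0/Z$ acts faithfully on $F^*$. The group $F/Z$ has at most $2\log_2\nu_0$ generators. A lift of each has at most $\nu_0^4$ possible images under automorphisms that fix $Z$ pointwise. Therefore
$$\log[H:Z]\le C\log^2\nu+\sum_i\log|\operatorname{Aut}(E_i/Z(E_i))|.$$

By (F2), case (i) holds unless some $E_i/Z(E_i)$ is $A_s$ with $s>\nu^{0.8}$. In that case (F3) shows that $E_i\cong A_s$ acts naturally. There is only one such component, so it is normal in $H$, and the bound in (ii) follows. Its isotypic action gives $\mathbb R^\nu=\mathbb R^s_0\otimes U$. Conjugation defines a homomorphism $H\to\operatorname{Aut}A_s=S_s$, and Schur's lemma gives the tensor product. ∎

The grouping of linked alternating factors in the next lemma follows the approach of [11].

**Lemma 5.** Let $G\le O(V)$ be finite of degree at most $k$, with $\dim V\le d$. Let $\ell\ge\log^2(k+1)$ be a sufficiently large integer. There are a subgroup $N$ with $\log[G:N]\le Cd\ell^{-0.1}$, an orthogonal representation $V^+$ of $N$, and an invariant orthogonal decomposition
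$$V\oplus V^+=V_0\oplus W^1\oplus\cdots\oplus W^u$$
with the following properties.

(a) Each $W^j$ is an orthogonal sum of $s_j$ subspaces, called *cells*, of dimension $L_j<\ell$, where $\ell^4\le s_j\le k+1$. The group $N$ permutes the cells and induces $\prod_jA_{s_j}$.

(b) The degree of $N$ on $V_0$ is at most $\ell^5$. Also, $V_0$ contains every irreducible $G$-subspace of $V$ of dimension at most $2$.

(c) The space $V^+$ is a sum of invariant subspaces, one in each $W^j$, each of which projects injectively to every cell of $W^j$.

(d) For any set $I$ of at least $\ell^3$ cells of one $W^j$, the elements of $N$ supported on those cells induce $\operatorname{Alt}(I)$.

*Proof:* Decompose $V$ into irreducibles, and put those of dimension below $\ell$ into $V_0$. In each remaining irreducible, choose a $G$-permuted orthogonal decomposition, possibly trivial, whose parts have the least possible dimension $\nu\ge\ell$. Stabilizing all parts costs at most $(d/\ell)\log k\le d/\sqrt\ell$ in the logarithm of the index.

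The stabilizer of a part $Y$ induces an irreducible group $H$ on $Y$. We consider two cases.

- *$H$ is imprimitive.* Take a permuted decomposition of $Y$ with the least number $s\ge2$ of pieces. The pieces have dimension below $\ell$ and are permuted primitively. If $s\le\ell$, then $\nu\le\ell^2$ and we do nothing. If $s>\ell$ and the permutation group does not contain $A_s$, pass to its kernel. By (F1), this costs at most $\nu^{0.9}$. Otherwise call $Y$ *alternating*, with these pieces as cells.
- *$H$ is primitive.* In case (i) of Lemma 4, and in case (ii) with $\dim U\ge\ell$, pass to $Z$ at cost at most $C\nu\ell^{-0.1}$. Otherwise enlarge $Y$ to $\mathbb R^s\otimes U$ and call it alternating, with cells $e_i\otimes U$.

Make these choices compatibly with conjugation by $G$. Require also that all permutations of cells be even, at cost at most $d/\ell$. We obtain a normal subgroup of $G$ that has degree at most $\ell^2$ outside the alternating parts. On the cells of each alternating part it induces either $A_s$ or the trivial group. Parts of the latter kind go into $V_0$, along with all parts that are not alternating.

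Group the remaining parts according to the kernels of their homomorphisms to $A_s$. Since $\operatorname{Aut}A_s=S_s$, the cells within one class can be labeled so that they undergo the same permutation. Merge cells with the same label. Distinct kernels with nonabelian simple quotients give a surjection onto the product of those quotients.

If a class has merged cells of dimension at least $\ell$, pass to its kernel and put the class into $V_0$. The total cost is at most $2d/\sqrt\ell$. Call the resulting group $N$.

For (d), let $N_I$ consist of the elements that stabilize every cell outside $I$. It maps onto $\operatorname{Alt}(I)$. On the orthogonal complement of the cells in $I$ it has degree at most $\ell^2$. So every nonabelian composition factor of its image there has order at most $J(\ell^2)<|\operatorname{Alt}(I)|$. The kernel of that action therefore maps onto $\operatorname{Alt}(I)$.

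Finally, move the classes with $s<\ell^4$ into $V_0$, and undo the enlargement of every part in $V_0$. Properties (a)–(c) now hold by construction. ∎

Fix one $W=W^j$, with cells $W_0,\dots,W_{s-1}$ of dimension $L$. We next find elements supported on at most four cells.

**Lemma 6.** The cells $W_1,\dots,W_{s-1}$ can be identified isometrically with $\mathbb R^L$ so that, for some finite group $H\le O(L)$, the following hold.

(a) If $I\subset\{1,\dots,s-1\}$ and $|I|\le4$, every element of the commutator subgroup of $H\wr\operatorname{Sym}(I)$ is realized by an element of $N$ supported on the cells in $I$.

(b) If $b\in N$ stabilizes every cell of $W$, its restrictions satisfy $b_ib_{i'}^{-1}\in H$ for all $i,i'\ge1$.

*Proof:* Let $\Gamma$ be the subgroup acting trivially on $W_0$. It is transitive on the other cells. Use its elements to identify them with $W_1$, and let $H$ be the group induced on $W_1$ by its stabilizer in $\Gamma$. All maps between these cells induced by $\Gamma$ then lie in $H$.

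Take $h\in H$ and $i\ge1$. Some $b\in\Gamma$ acts as $h$ on $W_i$. By Lemma 5(d), we may arrange that $b$ stabilizes every cell of $W$.

Suppose more generally that $b$ stabilizes every cell, with $b_a=1$ and $b_i=h$. Let $R$ be a set of $\ell^3$ cells that contains $a$ but not $i$. Choose $\sigma$ supported on $R\cup\{i\}$ and taking $W_a$ to $W_i$. Then $b\sigma b^{-1}\sigma^{-1}$ stabilizes every cell, is supported on $R\cup\{i\}$, and acts as $h$ on $W_i$. Applying this operation twice, with disjoint sets, we may take $R$ to be any prescribed set of $\ell^3$ cells avoiding $0$ and $i$.

Now let $R$ avoid $I\cup\{0\}$. By Lemma 5(d), every permutation of $I$ is induced by an element supported on $I\cup R$, with parity corrected inside $R$. Such an element lies in $\Gamma$. Hence every element of $H\wr\operatorname{Sym}(I)$ is the restriction of an element supported on $I\cup R$. The commutator of two such elements, constructed with disjoint sets $R$, is supported on $I$. This proves (a).

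For (b), part (a) gives a 3-cycle $\sigma$ that takes $W_{i'}$ to $W_i$ by the identity map. Then $b\sigma b^{-1}\sigma^{-1}$ lies in $\Gamma$ and acts on $W_i$ as $b_ib_{i'}^{-1}$. ∎

The elements in (a) include $(h,h^{-1})$ on any two cells. They also include all conjugates in $H\wr\operatorname{Sym}(I)$ of 3-cycles and double transpositions.

## Appendix B: Proof of Theorem 2

We describe one round of the reduction and then iterate it. Throughout, $d$ is the original dimension and is assumed large. Apply Lemma 5 with $\ell\le2\log^2d$. Let $B$ be the subgroup of $N$ that stabilizes all cells, and let $N_v$ be the stabilizer of $v$. Then $B$ has degree at most $\ell^5$, and
$$|Nv|=[N:BN_v]\,|Bv|.\tag{5}$$

### The case $\delta\ge d^{-0.45}$

Write $v_a$ for the component of $v$ in cell $a$. At most $16d^{0.9}$ cells have $\|v_a\|\ge\delta/4$. A 3-cycle from Lemma 6 that avoids those cells moves $v$ by less than $\delta$, so it fixes $v$. Consequently
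$$\log[N:BN_v]\le16d^{0.9}\log(d+1)+3\sum_j\log s_j\le Cd\ell^{-0.1}.$$
We continue with $(B,v)$ on the original space.

### The case $\delta<d^{-0.45}$

We treat all the spaces $W=W^j$ simultaneously and omit the index $j$. Label the cells so that $v_1$ has the least norm among $v_1,\dots,v_{s-1}$. Let $E$ be the squared norm of the component of $v$ in $W$, and put $s'=s-3$.

*Step 1: Removing dimensions.* By Lemma 6, $B$ induces the same group $\widetilde H\ge H$ on all cells other than $W_0$. Choose a Jordan subgroup $\widetilde H_0$ of it, and put $H_0=H\cap\widetilde H_0$. Let $B_0\le B$ consist of the elements that act through $\widetilde H_0$ on these cells and through a Jordan subgroup on $W_0$. Each $W$ contributes a factor of at most $J(L)^s$ to $[B:B_0]$.

For $a\ge3$, let $\Sigma_a$ consist of the elements that act as $h\in H_0$ on $W_a$, as $h^{-1}$ on $W_1$, and trivially elsewhere. These subgroups are central in $B_0$. Put $\kappa_a=|\Sigma_av|$.

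Let $D\le B_0$ be defined by $b_2=b_3=\dots=b_{s-1}$ in every $W$. By Lemma 6(b), $B_0$ is generated by $D$ and the groups $\Sigma_a$. Hence
$$|B_0v|\le|Dv|\prod_W\prod_{a\ge3}\kappa_a.\tag{6}$$

Let $L^+=\dim(V^+\cap W)$. The group $D$ is abelian on $W$, and by Lemma 5(c) it has at most $L^++3(L-L^+)$ distinct complex characters there. This number bounds the dimension of the span of any $D$-orbit in $W$. Since $\dim(V\cap W)=sL-L^+$, replacing $V\cap W$ by the span of the projected orbit of $v$ removes at least
$$w_W=s'L$$
dimensions. We continue with $D$ on this smaller space.

*Step 2: The loss in size.* For $a\ge3$, call the orbit $H_0v_a$ the *color* of cell $a$. Let $s_\theta$ be the number of cells of color $\theta$, and put $M=s'!/\prod_\theta s_\theta!$. Any three cells of one color admit a 3-cycle that fixes $v$. So (5) and (6) give
$$|Nv|\le|Dv|\prod_WF_W,\qquad F_W=s^32^sJ(L)^s\,M\prod_{a\ge3}\kappa_a.$$

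Put $x_a=1+\|v_a\|/\delta$ and $\bar x=1+\sqrt{E/s'}/\delta$. The mean of the $x_a$ over $a\ge3$ is at most $\bar x$. Both $x_a$ and $\kappa_a$ depend only on the color of $a$.

*Step 3: Two packing bounds.* Fix $\rho>0$ with $\rho\ge\|v_1\|$, and put $x=1+\rho/\delta$. Let $U$ be spanned by $H_0v_1$ and the colors of norm at most $\rho$. Let $\overline H$ be the image of $H_0$ on $U$.

Suppose that $h\in H_0$ has $\|(h-1)|_U\|<\delta/2\rho$. Then the corresponding element of $\Sigma_a$ fixes $v$ whenever $\|v_a\|\le\rho$. If there is at least one such $a\ge3$, it follows that $h$ is trivial on $U$. Thus $\overline H$ is $(\delta/2\rho)$-separated, and Lemma 1(a) gives, for all such $a$,
$$\kappa_a\le|\overline H|\le C^Lx^{\lfloor L/2\rfloor}.\tag{7}$$

Call two cells *close* if their colors are distinct and less than $\delta/2$ apart. Two disjoint close pairs would give a double transposition that moves $v$ by a positive distance less than $\delta$. So after discarding at most two colors, the others are at least $\delta/2$ apart.

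Decompose $U$ into lines and rotation planes invariant under $\overline H$. Take a representative $z$ of each remaining color of norm at most $\rho$. Form $z^+$ by lengthening each component of $z$ by $\rho$, using an arbitrary direction for zero components. For $h\in\overline H$ we have
$$\|hz^+-z'^+\|\ge\|hz-z'\|,\qquad\|hz^+-z^+\|\ge\rho\|h-1\|.$$
The points $hz^+$ are therefore at least $\delta/2$ apart, and their norms are at most $(1+\sqrt L)\rho$. Comparing volumes, and using (7) for the discarded colors, we obtain
$$\sum_{\theta:\,x_\theta\le x}\kappa_\theta\le(CLx)^L.\tag{8}$$

*Step 4: Bounding $F_W$.* Sum (8) over the ranges $x_\theta\le\bar x$ and $2^{i-1}\bar x<x_\theta\le2^i\bar x$. For a large absolute constant $C'$, this shows that the numbers
$$p_\theta=\frac{\kappa_\theta\,\bar x}{(C'L)^L(\bar x+x_\theta)^{L+1}}$$
have sum at most $1$. By the multinomial theorem, $M\prod_\theta p_\theta^{s_\theta}\le1$. The arithmetic-geometric mean inequality then gives $M\prod\kappa_a\le(CL\bar x)^{Ls'}$.

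Separately, (7) and $M\le s^{s'}$ give $M\prod\kappa_a\le(C^Ls\,\bar x^{\lfloor L/2\rfloor})^{s'}$. Together these yield
$$F_W^{2/w_W}\le CL^6\min\big\{\bar x^2,\ s^{2/L}\,\bar x^{2\lfloor L/2\rfloor/L}\big\}.\tag{9}$$

Put $P=Ed/w_W$ and $y=1+1/(\delta\sqrt d)$, so that $\bar x\le\sqrt{L(1+P)}\,y$.

- If $L\le4$, then (9) is at most $C(1+P)\min\{y^2,dy\}$. For $L=1$, this uses $\min\{\bar x^2,s^2\}\le s\bar x$.
- If $L\ge5$, then (9) is at most $C(1+P)d^{0.41}y$, because $L\le2\log^2d$. In the present case, $y\le2d^{-0.45}/\delta$.

Both bounds are at most $C(1+P)\Psi$. Since $1+P\le\eta^{-1}e^{\eta P}$, we conclude that
$$F_W\le e^{\eta Ed/2}(C\Psi/\eta)^{w_W/2}.\tag{10}$$

### Iteration

Choose a large integer $\ell_*$ depending on $\eta$. Starting from $k=d$, perform a round with $\ell=\max\{\ell_*,\lceil\log^2(k+1)\rceil\}$, and replace $k$ by $\ell^5$. Stop after the first round with $\ell=\ell_*$. The costs $Cd\ell^{-0.1}$ sum to at most $Cd\ell_*^{-0.1}\le\eta d/2$.

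The subspaces retained from each $W$ carry abelian actions. By Lemma 5(b), they stay in $V_0$ in all later rounds. The quantities $E$, summed over all rounds, therefore total at most $1$. Multiplying the bounds (10) proves (3), with $w=\sum_Ww_W$ and $K=\ell_*^5$. Increasing $K$ covers the finitely many small values of $d$. ∎

## Appendix C: Bounded Degree, and Proof of Lemma 3

Commutators shrink supports, as was used for codes over groups in [16]. To shrink them to bounded size, we use a one-sided concentration inequality of the kind proved by Talagrand [17, Sec. 2.3].

**Lemma 7.** Let $\mathcal D$ be a family of subsets of a finite set, closed under taking subsets. Let $T$ contain each point independently with probability $\epsilon=2/u$, where $u\ge2$ is an integer. If $\Pr(T\in\mathcal D)\ge\alpha>0$, then some $u$ members of $\mathcal D$ cover all but at most $u\log_2(1/\alpha)$ points.

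*Proof:* Let $U$ be a random set of density $\epsilon/2$, and put $\Delta(U)=\min_{S\in\mathcal D}|U\setminus S|$. We show by induction on the ground set that $\mathbb E\,2^{\Delta(U)}\le1/\Pr(T\in\mathcal D)$.

Let $a\ge b$ be the conditional probabilities of $T\in\mathcal D$ given that a chosen point is absent and present, respectively. The induction hypothesis bounds the expectation by
$$\frac{1-\epsilon/2}a+\frac\epsilon2\min\Big\{\frac1b,\frac2a\Big\}\le\frac{1+\epsilon(1-b/a)}a\le\frac1{a-\epsilon(a-b)},$$
as required. Jensen's inequality gives $\mathbb E\,\Delta(U)\le\log_2(1/\alpha)$. Apply this to the parts of a uniformly random partition into $u$ sets. ∎

*Proof of Lemma 3:* Put $J=J(K)$, and choose $\epsilon=2/u$ so that $5\epsilon\log J\le\eta$. Implied constants may depend on $K$ and $\eta$.

Decompose the space into irreducible blocks $V_i$. For a set $Z$ of blocks, let $G_Z$ consist of the elements that act through a fixed Jordan subgroup on each block in $Z$. It has index at most $J^{|Z|}$. Taking all blocks gives an abelian normal subgroup $A$ of index at most $J^d$.

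To prove (4), it is enough to cover $A$ by correspondingly few sets of diameter less than $\delta$. By Lemma 1(a), its image on $V_i$ needs $O(\delta^{-\dim V_i/2})$ such sets. If $A$ has a real or repeated character on $V_i$, this improves by a factor $O(\delta^{1/2})$. So (4) holds if there are at least $\epsilon d$ such blocks, and we may assume that there are fewer.

Let $Z$ initially consist of those blocks and the blocks with $\|v_i\|^2>1/(\epsilon d)$. Then $|Z|\le2\epsilon d$. On every other block, the centralizer of the image of $A$ in $O(V_i)$ is a torus $\mathbb T_i$ of dimension $\dim V_i/2$. The group $G$ acts on it by signed permutations.

While $|Z|\le3\epsilon d$, we enlarge $Z$ as follows. Take a random set $T$ of blocks outside $Z$, with density $\epsilon$. Call a block outside $Z$ *active* if $G_{Z\cup T}$ acts nontrivially on its torus.

Suppose that the expected number of active blocks is at most $\epsilon d$. For some $T$, adjoining both $T$ and the active blocks to $Z$ then gives an abelian subgroup of index at most $J^{5\epsilon d}$. This is the first alternative of the lemma.

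Otherwise some block $i$ is active with probability at least $\epsilon$. There is then a nonidentity signed permutation $\pi$ for which the family
$$\mathcal D=\{T:\text{some }g\in G_{Z\cup T}\text{ induces }\pi\text{ on }\mathbb T_i\}$$
has probability at least $\epsilon/K!$. By Lemma 7, some $T_1,\dots,T_u\in\mathcal D$ cover all blocks outside $Z$ except a set $Y$ of size at most $r=u\log_2(K!/\epsilon)$. No member of $\mathcal D$ contains $i$, so $i\in Y$.

Let $g_1,\dots,g_u$ be the corresponding group elements, and let $\phi$ be the composite of the maps $x\mapsto g_jxg_j^{-1}x^{-1}$. It is an endomorphism of $A$, and $\phi(A)$ is supported on $Y$. It also acts on $\mathbb T_Y=\prod_{j\in Y}\mathbb T_j$, through one of $O(1)$ integer matrices. This matrix has rank $\rho\ge1$, because its restriction to $\mathbb T_i$ is $(\pi-1)^u\ne0$.

The orbit spans the space, so every nonidentity element of $\phi(A)$ moves some codeword by at least $\delta$. Every codeword has squared norm at most $r/(\epsilon d)$ on $Y$. Thus $\phi(A)$ is $\delta\sqrt{\epsilon d/r}$-separated inside the $\rho$-dimensional torus $\phi(\mathbb T_Y)$, and
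$$|\phi(A)|=O\big((1+1/(\delta\sqrt d))^\rho\big).$$

The image of $A$ in $\mathbb T_Y$ lies in that many cosets of $\ker\phi$. Each coset can be covered by $O(\delta^{\rho-\dim\mathbb T_Y})$ sets of diameter less than $\delta$. The whole image therefore needs only
$$O\big((\delta+d^{-1/2})\,\delta^{-\dim\mathbb T_Y}\big)$$
such sets. Add $Y$ to $Z$ and repeat.

If the first alternative never occurs, we obtain at least $\epsilon d/r$ disjoint sets $Y$. Multiplying the covering bounds for these sets and for the remaining blocks proves (4). ∎

## Appendix D: Frames from Dense Lattices, and Proof of Theorem 3(c)

We adapt the lattice construction of abelian codes [5] to growing dimension. The tool is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [18]. If every sublattice of a rank-$k$ lattice $\mathcal L$ has determinant at least $1$, then
$$\sum_{y\in\mathcal L}e^{-\pi t^2\|y\|^2}\le\tfrac32,\qquad t=10(\log k+2).$$

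*Choosing the lattice.* Start with a lattice of rank $m-2$, determinant $1$ and minimum distance $\lambda=\sqrt{\gamma_{m-2}}$. Mordell's inequality $\gamma_j\le\gamma_{j-1}^{(j-1)/(j-2)}$ [19] gives $\lambda^2\ge(1-o(1))\gamma_m$.

Choose a sublattice $\Lambda$ that minimizes $\det\Lambda\cdot(\log m)^{-\operatorname{rank}\Lambda}$, and let $k$ be its rank. Then
$$C^{-m}\le(\lambda/\sqrt m)^k\le\det\Lambda\le(\log m)^{-(m-2-k)}.$$
Hence $k=m-o(m)$ and $\det\Lambda\le1$. By minimality, every rank-$j$ sublattice of the dual $\Lambda^*$ has determinant at least $(\log m)^{-j}$.

*Rounding a matrix to the lattice.* Put $\sigma=10(\log m+2)\log m$. The reverse Minkowski theorem, applied to $(\log m)\Lambda^*$, and Poisson summation show that $\sum_{z\in\Lambda}e^{-\pi\|z-x\|^2/\sigma^2}$ varies by a factor of at most $3$ as $x$ ranges over $\mathbb R^k$.

Sample $z$ with these weights. Completing the square, as in [20], gives
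$$\mathbb E\,e^{\langle a,z-x\rangle}\le3e^{\sigma^2\|a\|^2/4\pi}.$$
Round each column of a $k\times k$ matrix $X$ independently in this way. A Chernoff bound and a union bound over two $1/4$-nets of the sphere give a matrix $X'$ with columns in $\Lambda$ and
$$\|X'-X\|\le C\sigma\sqrt m=o(q).\tag{11}$$

*The main factor.* For a unitary matrix $g$, write $\operatorname{dist}(g,x)=\min_\varphi\|gx-e^{i\varphi}x\|$. Its square is $2(\|x\|^2-|\langle gx,x\rangle|)$.

Fix a small $\epsilon>0$, and define a positive definite matrix $S$ by
$$\|S\theta\|^2=\min_\varphi\Big(\epsilon m\varphi^2+\sum_{j=1}^k(\theta_j-\varphi)^2\Big).$$
All its eigenvalues equal $1$ except one, which is at least $\sqrt{\epsilon/2}$. Apply (11) to $X=(1+\epsilon)qS$. Let
$$A=\{\operatorname{diag}(1,e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_k}):X'\theta\in\Lambda\}$$
act on $v_1=(\sqrt\epsilon,m^{-1/2},\dots,m^{-1/2})$. Its order is
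$$|A|=|\det X'|/\det\Lambda\ge((1+\epsilon)q)^ke^{-o(m)}.$$

Let $g\in A$ be a nonidentity element with $\operatorname{dist}(g,v_1)\le2\pi/q$. Since $q/\sqrt m\to\infty$, all angles occurring in this distance are $o(1)$ modulo $2\pi$. After adding a suitable integer vector to $\theta$, we get
$$\operatorname{dist}(g,v_1)\ge(1-o(1))\frac{2\pi\|S\theta\|}{\sqrt m}\ge(1-o(1))\frac{2\pi\lambda}{(1+\epsilon)q\sqrt m}.\tag{12}$$
The last bound holds for all other nonidentity elements as well, because $\lambda\le\sqrt m$.

*The remaining coordinates.* By Lemma 1(b) and (2), there are a vector $v_2\in\mathbb C^{m-k-1}$ with $\|v_2\|^2=\epsilon$ and a cyclic group of order at least $(c\sqrt\epsilon\,q)^{m-k-2}$ whose nonidentity elements satisfy $\operatorname{dist}(g,v_2)\ge2\pi/q$.

The direct product of the two groups has order at least $q^m(1+\epsilon)^me^{-o(m)}\ge n$. For the vector $(v_1,v_2)$, whose squared norm is at most $1+2\epsilon$, every nonidentity element satisfies the lower bound in (12). Normalizing and letting $\epsilon\to0$ gives
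$$1-\mu(m,n)\ge(1-o(1))\frac{2\pi^2\gamma_m}{mq^2}.\qquad∎$$
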